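\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\PC}{P_{\cc,k}}
\newcommand{\Lc}{\widetilde{L}}
\newcommand{\pns}{\delta_{\Pi}}
\newcommand{\epsm}{\varepsilon_{\Pi}}
\newcommand{\dpp}{\textsc{Dpp}\xspace}
\newcommand{\kdpp}[1]{\textsc{Dpp}_k(#1)}
\newcommand{\algo}{\textsc{CoreDpp}\xspace}
\newcommand{\tvnorm}[1]{\|#1\|_{\mathrm{tv}}}

\title{A Short Error Analysis of Coreset Sampling\\
for $k$-Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-Determinantal Point Process ($k$-\dpp) can be sampled approximately by
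grouping its items and representing each group by one core point. Li, Jegelka
and Sra bounded the total variation error of this method in terms of a
nonsingularity probability, a distortion factor, and a ratio of normalization
factors. We prove their theorem in a few lines, starting from the definitions.
The proof bounds the mass that the two distributions share, and uses the
normalization factors only to ask which one is larger. It therefore also shows
that the term containing their ratio can be deleted from the bound.
\end{abstract}

\section{Introduction}
Sampling a small, diverse subset of a large collection is a recurring task in
machine learning. A $k$-\dpp~\cite{KT} addresses it by weighting each set of
$k$ items by a principal minor of a kernel matrix. The classical exact sampler
needs an eigendecomposition of this matrix, which is costly when there are many
items.

The \algo method of Li, Jegelka and Sra~\cite{LJS} works with a much smaller
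matrix. It partitions the items, selects $k$ parts by a $k$-\dpp on their
representatives, and returns a uniform item from each selected part. The main
theorem of that paper~\cite[Thm.~3]{LJS} compares the output distribution $\PC$
with the target $P_k$:
\begin{equation}\label{eq:original}
  \tvnorm{P_k-\PC}\le \Big|1-\frac{Z_\cc}{Z}\Big|+k\epsm+(1-k\epsm)\pns .
\end{equation}
Here $\pns$ is the probability that an exact sample meets some part more than
once, $1+\epsm$ bounds the effect on a minor of one swap inside a part, and
$Z,Z_\cc$ normalize the two distributions.

This note makes two contributions:
\begin{list}{--}{\leftmargin=1.5em}
\item A short, self-contained proof of~\eqref{eq:original}. Under the same
  hypotheses, it gives the bound without the term $|1-Z_\cc/Z|$
  (Theorem~\ref{thm:main}).
\item A clarification of the statement. Total variation is defined
  in~\cite{LJS} as half the $\ell_1$ distance, but the proof there is written
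  for the full $\ell_1$ distance. We show that the factor $\frac12$ is needed
  (Section~\ref{sec:compare}).
\end{list}

\paragraph{Overview of our approach.}
The original proof estimates $|P_k(Y)-\PC(Y)|$, a difference of two fractions,
and so pays once for the numerators and once for the denominators. We estimate
$\min\{P_k(Y),\PC(Y)\}$, which is at least the smaller numerator divided by the
larger denominator. On the sets that \algo can return, this quotient is at
least a fixed multiple of one of the two distributions, and summing it finishes
the proof.

\paragraph{Related work.}
The closest work is~\cite{LJS}, whose argument is the only earlier one
for~\eqref{eq:original} that we know. We keep two of its ingredients and prove
both here: the probability of a given output (computed within its Lemma~1), and
the replacement of items by their cores one at a time (its Lemma~2).

The remaining ideas are familiar in probability. Bounding total variation by a
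common minorant goes back to Doeblin; for the overlap identity behind it,
see~\cite[Ch.~4]{LP}. Comparing two densities by way of the larger normalizing
constant appears, for example, in Holzm\"uller and Bach~\cite[Prop.~19]{HB}.
Bounds free of normalizing constants also come from Hilbert's projective
metric~\cite[Lemma~1]{AZ}, with a sharp form in~\cite[Thm.~5.1]{CF}. These can
be applied here after conditioning $P_k$ on the support of $\PC$. The sharp
form gives a better constant in front of $k\epsm$ than ours, but rests on a
separate extremal problem. Our proof invokes none of these results.

\section{Setup and notation}
Let $\cy$ be a finite ground set, $L$ a positive semidefinite matrix indexed by
$\cy$, and $L_Y$ its principal submatrix on $Y\subseteq\cy$. Fix $k\ge1$. As
in~\cite{LJS}, all $k\times k$ principal minors of $L$ are taken to be
positive. The distribution $P_k=\kdpp{L}$ on $k$-subsets of $\cy$ is
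\[
  P_k(Y)=\frac{\det(L_Y)}{Z},\qquad Z=e_k(L):=\sum_{|Y|=k}\det(L_Y).
\]
The \emph{total variation distance} between distributions $P,Q$ on $k$-subsets
is
\begin{equation}\label{eq:tv}
  \tvnorm{P-Q}:=\frac12\sum_{|Y|=k}|P(Y)-Q(Y)|
  =1-\sum_{|Y|=k}\min\{P(Y),Q(Y)\}.
\end{equation}
The definition is that of~\cite[Eq.~(2.1)]{LJS}, and the second expression
follows from $|a-b|=a+b-2\min\{a,b\}$.

\section{The coreset sampler}
Fix a partition $\Pi$ of $\cy$ into at least $k$ parts, and a \emph{coreset}
$\cc$ consisting of one point, the \emph{core}, from each part. Write $\cy_c$
for the part with core $c$. A set $Y$ is \emph{singular} if its elements lie in
distinct parts. In that case $\cc(Y)$ denotes the set of their cores.

Let $\Lc$ be the matrix indexed by $\cc$ with
$\Lc_{c,c'}=\sqrt{|\cy_c||\cy_{c'}|}\,L_{c,c'}$, and put $Z_\cc=e_k(\Lc)$. The
sampler \algo draws $C\sim\kdpp{\Lc}$ and then, independently for each
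$c\in C$, a uniform point of $\cy_c$. The $k$ points drawn form a singular set,
whose distribution we call $\PC$.

\begin{lemma}\label{lem:law}
For every singular $k$-set $Y$, we have $\PC(Y)=\det(L_{\cc(Y)})/Z_\cc$.
\end{lemma}
\begin{proof}
To return $Y$, the sampler must first draw $C=\cc(Y)$, which has probability
$\det(\Lc_C)/Z_\cc=\det(L_C)\prod_{c\in C}|\cy_c|\,/Z_\cc$. It then picks the
points of $Y$ with probability $\prod_{c\in C}|\cy_c|^{-1}$.
\end{proof}

\section{Distortion, overlap and approximation error}
Two parameters of the partition, both from~\cite{LJS}, control the error. The
\emph{nonsingularity probability} $\pns$ is the mass that $P_k$ puts on sets
that are not singular. The \emph{distortion factor} $1+\epsm\ge1$ satisfies
\begin{equation}\label{eq:eps}
  \det(L_{S\cup\{u\}})\le(1+\epsm)\det(L_{S\cup\{v\}})
\end{equation}
whenever $u,v$ lie in the same part and $S$ is a singular $(k-1)$-set disjoint
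from that part.

\begin{theorem}\label{thm:main}
For every partition $\Pi$ and coreset $\cc$ as above,
\[
  \tvnorm{P_k-\PC}\;\le\;1-\frac{1-\pns}{(1+\epsm)^{k}}
  \;\le\;k\epsm+(1-k\epsm)\pns .
\]
In particular, \eqref{eq:original} holds.
\end{theorem}
\begin{proof}
Put $\theta=(1+\epsm)^{-k}$. Let $R$ be the distribution with the larger
normalization factor: $R=P_k$ if $Z\ge Z_\cc$, and $R=\PC$ otherwise.

Given a singular $k$-set $Y$, swap its elements for their cores one at a time.
The set stays singular, so~\eqref{eq:eps} applies to each of the $k$ swaps, in
both directions. Hence each of $\det(L_Y)$ and $\det(L_{\cc(Y)})$ is at least
$\theta$ times the other, and Lemma~\ref{lem:law} gives
\[
  \min\{P_k(Y),\PC(Y)\}
  \;\ge\;\frac{\min\{\det(L_Y),\det(L_{\cc(Y)})\}}{\max\{Z,Z_\cc\}}
  \;\ge\;\theta R(Y).
\]
Sum this over the singular $k$-sets, whose mass under $R$ is either $1-\pns$ or
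$1$. By~\eqref{eq:tv} and Bernoulli's inequality $\theta\ge1-k\epsm$,
\[
  1-\tvnorm{P_k-\PC}\;\ge\;\theta(1-\pns)\;\ge\;(1-k\epsm)(1-\pns).\qedhere
\]
\end{proof}

There is a simple lower bound to go with this. Since $\PC$ vanishes off the
singular sets, the sum of minima in~\eqref{eq:tv} is at most $1-\pns$. Thus
\begin{equation}\label{eq:sandwich}
  \pns\;\le\;\tvnorm{P_k-\PC}\;\le\;\pns+k\epsm(1-\pns).
\end{equation}
Once the partition is fixed, the choice of cores can therefore change the error
by at most $k\epsm$. If $\epsm=0$, Theorem~\ref{thm:main} gives the exact error
$\pns$. In that case $Z_\cc=(1-\pns)Z$, so~\eqref{eq:original} gives $2\pns$.

\subsection{Comparison with the original argument}\label{sec:compare}
The proof in~\cite{LJS} first identifies $\PC$ with the $k$-\dpp of an
auxiliary kernel on all of $\cy$, and shows that this kernel has normalization
factor $Z_\cc$. After the swapping step, it splits the $\ell_1$ distance into
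singular and nonsingular sets, splits the singular sum again by the triangle
inequality, and treats the three resulting sums separately. In the proof above,
one pointwise inequality, summed once, replaces the auxiliary kernel, the
identity between normalization factors, and all three sums.

The original calculation also needs a small repair. It omits the factor
$\frac12$ of~\eqref{eq:tv}, and it bounds $|1-\det(L_{\cc(Y)})/\det(L_Y)|$ by
$k\epsm$, although swapping gives only $(1+\epsm)^k-1$. Restoring the factor
$\frac12$ makes up for this: $(1+\epsm)^k-1\le 2k\epsm$ when $k\epsm\le1$,
and~\eqref{eq:original} is trivial otherwise. Our proof needs no such case
distinction, because it linearizes only $(1+\epsm)^{-k}$.

One might hope that~\eqref{eq:original} holds for the full $\ell_1$ distance
nonetheless. It does not. Take $k=2$, two parts of size $n$, and a diagonal $L$
with entry $\frac43$ at the two cores and $1$ elsewhere. Then $\epsm=\frac13$
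and $Z_\cc=\frac{16}{9}n^2$. The singular pairs have total weight
$(n+\frac13)^2$, and the other pairs have total weight $(n-1)(n+\frac23)$. As
$n\to\infty$, we get $\pns\to\frac12$ and $Z_\cc/Z\to\frac89$, so the right
side of~\eqref{eq:original} tends to
\[
  \tfrac19+\tfrac23+\tfrac16=\tfrac{17}{18}.
\]
By~\eqref{eq:sandwich}, however, the $\ell_1$ distance is at least $2\pns$,
which tends to $1$. The theorem of~\cite{LJS} must therefore be read with that
paper's own definition of total variation, which is the form proved here.

\section{Conclusion}
The error bound for \algo follows from one lower bound on the overlap between
the exact and approximate distributions. The argument is shorter than the
original and gives more: the ratio of normalization factors drops out, leaving
a guarantee that holds uniformly over all choices of cores for a given
partition.

\end{document}
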